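# A universal absorption rate for the Iterated Prisoner's Dilemma on connected regular graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents at the vertices of a graph play the Prisoner's Dilemma with their neighbours and follow the win-stay, lose-shift rule. We prove that on every connected $d$-regular graph with $n$ vertices, the time needed to pass from universal defection to universal cooperation is $\exp((c_*+o(1))n)$ with high probability. Here $c_*=\log 2-7^{-1/2}\arctan(\sqrt7/3)\approx0.420$, and the error tends to zero as $d\to\infty$, uniformly over graphs. No expansion or sparsity is assumed. The lower bound holds for every connected graph whose minimum degree is large compared with the logarithm of its maximum degree. On connected regular graphs of large degree, the same constant determines how rare mistakes must be for cooperation to prevail.

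**Keywords:** Prisoner's Dilemma, win-stay lose-shift, absorption time, metastability

## 1 Introduction

In the co-learning model of Shoham and Tennenholtz [10], agents without central control eventually learn to cooperate. The basic quantitative question is how the time this takes depends on the interaction graph. Following experiments of Kittock [6], Dyer, Goldberg, Greenhill, Istrate and Jerrum [1] proved that it is $O(n\log n)$ on the cycle and exponential on the complete graph. They asked about other graphs, including random graphs, and about the effect of mistakes.

Mossel and Roch [7] proved exponential lower bounds for caterpillars of large degree, and for graphs whose sets of suitable sizes have edge expansion above $1/2$. They asked for a general criterion for fast convergence. Their expansion condition fails on large tori and on chains of cliques.

For the contact process, long survival is known on very general connected graphs [8, 9]. Those proofs use monotonicity, which allows one to discard edges. That is unavailable here, because two defectors who meet both become cooperators, so an extra edge can destroy defection as well as spread it.

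We show that among connected regular graphs of large degree the topology has no effect on the leading exponent. An expander, a high-dimensional torus and a regular chain of near-cliques all behave like the complete graph. Moreover, no connected graph whose minimum degree is large compared with the logarithm of its maximum degree has an asymptotically smaller exponent. Small degrees, such as that of the square grid, are not covered.

Exponential potentials and contour arguments were used for this process in [7]. We also use the standard tree counting of cluster expansions [3], change of measure along an optimal path [2], and cancellative duality [4]. The main new step is to optimise an exponential potential separately at each vertex. Optimality forces the local concentration that the geometry does not supply.

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ vertices, degrees $d_u$, minimum degree $d$ and maximum degree $\Delta$. Write $N(\cdot)$ for a neighbourhood and $B_j(\cdot)$ for a ball of radius $j$, about a vertex or a set.

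A state is a vector $x\in\{0,1\}^V$, where 1 means *defect*. Let $|x|$ be the number of defectors and $k_u$ the number of defecting neighbours of $u$. At each step a uniformly random edge $uv$ *plays*, and both $x_u$ and $x_v$ become $x_u+x_v \bmod 2$. The *absorption time* $T$ is the number of steps taken to reach the state $0$. Put
$$c_*=\int_0^1\frac{2a\,da}{1+a+2a^2}=\log2-\frac1{\sqrt7}\arctan\frac{\sqrt7}{3}=0.4199\ldots$$

**Theorem 1** *For every $\varepsilon\in(0,1/5)$ there is a constant $A$ with the following property. Let $G$ be connected with $d\ge A\log\Delta$. Let the agents initially defect independently, with a common probability in $[1/2,1]$. Then*
$$\mathbf P\big[T\le e^{(c_*-\varepsilon)n}\big]\le e^{-\varepsilon n/2}.$$

**Theorem 2** *For every $\varepsilon>0$ there are $d_0$ and $\theta>0$ such that, if $d\ge d_0$ and $\Delta\le(1+\theta)d$, then $\mathbf E\,T\le e^{(c_*+\varepsilon)n}$ from every initial state.*

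Both theorems apply to all connected regular graphs whose degree exceeds a constant depending only on $\varepsilon$. For the initial states of Theorem 1, they give
$$n^{-1}\log T\longrightarrow c_*\quad\text{in probability}$$
along every sequence of connected graphs with $d\to\infty$ and $\Delta/d\to1$. Examples are hypercubes, tori of growing dimension and arbitrary side, and the random graph $G(n,p)$ with $np/\log n\to\infty$.

We work mostly with the continuous-time process $X_t$ in which each edge plays at rate 1. Its absorption time is denoted by $\tau$.

## 3 Exponential absorption on graphs of large degree

Fix $\varepsilon\le1/100$; it will be rescaled at the end. Our potential function has three ingredients.

**Flags.** Let each edge *ring* at rate 20 and, at each ring, play with probability $1/20$. Set $f_u=1$ if, just before the latest ring at $u$, the vertex $u$ cooperated and its partner defected. Otherwise, and initially, set $f_u=0$. The pair $(x,f)$ is a Markov chain.

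**Lemma 1** *At any fixed time, given all flags and the values at unflagged vertices, the values at flagged vertices are independent Bernoulli$(1/20)$ variables.*

**Proof.** Condition on the ring times and use induction. At a ring, reveal the old values at its endpoints. This does not affect the other flagged values. If an endpoint receives a flag, its new value is the fresh coin deciding whether the edge plays, and nothing else depends on that coin. □

**Site weights.** Put $r(g)=2e^{-2g}/(1+e^{-g})$, so that $\int_0^\infty r/(1+r)\,dg=c_*$. For $0<\alpha\le\varepsilon$ and $L\ge6$, let $q=(1-2\alpha)/(1+2\alpha)$ and
$$\rho(g)=\begin{cases}\min\Big\{\dfrac{q\,r(g)}{1+q\,r(g)},\ L-g\Big\}&g>0,\\ 1/2&g=0,\\ 1/2+\alpha+|g|/\varepsilon&g<0,\end{cases}\qquad S(g)=\int_0^g\rho .$$
The function $\rho$ is decreasing, is Lipschitz on each open half-line, and jumps from $1/2+\alpha$ to $1/2-\alpha$ at zero. Choose $\alpha$ and $L$ so that $S(L)\ge c_*-\varepsilon$. Then choose $L_1\in[5,L)$ with $\rho(L_1)(1+1/r(L))\le0.01$.

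The letters $c$ and $K$ denote small and large positive constants depending only on these choices. We have
$$\rho\le qr(1-\rho)\ \ (g>0),\qquad r(1-\rho)\le q\rho\ \ (g<0),\tag{1}$$
and $c(L-g)\le\rho(g)\le K(L-g)$ on $[-1,L]$. For the second inequality in (1), note that $r(g)\le e^{2|g|}$, while $\log(\rho/(1-\rho))$ grows at rate at least $4/\varepsilon$ in $|g|$ until $\rho$ reaches 1.

Next choose positive $\beta,\zeta,\lambda$, in this order, each sufficiently small in terms of everything before it. Finally take $A$ sufficiently large, and put
$$\gamma=\lambda\zeta d/4,\qquad\delta=e^{-\gamma/2},\qquad\kappa=\Delta^{-9}.$$
Since $d\ge A\log\Delta$, we may assume that $d$ is large and that $\delta$ is below any fixed power of $1/\Delta$.

**Skeletons.** A *skeleton* $\sigma=(C,R,W)$ consists of three sets of vertices.

- The *centres* $C$ are at mutual distance at least 3. Vertices of $B_2(C)$ are *inner*. The others are *outer*, and form the set $O$.
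- The *markers* $R$ are outer vertices.
- The *open sites* $W$ are arbitrary.

Informally, centres record where defection is established, markers follow isolated defectors, and open sites mark where the potential may be adjusted.

Two centres are *linked* if their distance is at most 5. The components of this relation are *clusters*, and the *zone* of a cluster $J$ is $B_2(J)$. Zones are exactly the connected components of the set of inner vertices. A *rim vertex* is an inner vertex with an outer neighbour. A *token* is a vertex that is a rim vertex or an open site.

Vertices of $F=B_4(O)\cup B_6(W)$ are *free*. Every free inner vertex is within distance 6 of a token. A vector $g\in\mathbb R^V$ is *admissible* if it vanishes outside $F$.

Let $I_\sigma(x)$ be the indicator that every marker defects and every zone contains a defector. Writing $\bar g=\min(|g|,1)$, define
$$M_{\sigma,g}=\exp\Big(\sum_u\big(S(g_u)-g_ux_u-\beta\bar g_uf_u\big)+\lambda\sum_{u\in N(C)}(L-g_u-\zeta)\Big),$$
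$$U_t(\sigma)=\max_{g\text{ admissible}}\mathbf E\,[I_\sigma M_{\sigma,g}],$$
where the expectation is at time $t$. The maximum exists because $S$ tends quadratically to $-\infty$ in both directions.

We compare skeletons by means of the following *moves* $\sigma\to\sigma'$. Each has a *site* $J\subseteq V$ and a *weight*.

- **(A)** Add an outer vertex $u$ to both $C$ and $W$, and delete the markers in $B_2(u)$. The site is $\{u\}$.
- **(B)** Delete from $C$ a nonempty set $J$, connected under linking, that comes within distance 8 of a token. If $J$ is a whole cluster, also put a marker on a vertex of $B_3(J)$ that is outer after the deletion.
- **(C)** Add to $W$ a vertex $u$ within distance 6 of a token. We allow $u\in W$. The site is $\{u\}$.
- **(D)** Delete a vertex $u$ from $W$. The site is $\{u\}$.
- **(E)** Move a marker from $z$ to a neighbour, deleting it if that neighbour is inner. The site is $\{z\}$.

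Two markers on one vertex merge. Moves (A)–(C) are *paid* and have weight $\delta^{|J|}$. Move (D) has weight 1, and move (E) has weight $0.7$. A paid move never shrinks $F$.

### 3.1 The analysis

Fix $t$ and $\sigma$, and suppose for now that $U(\sigma)=U_t(\sigma)>0$. Let $g$ be a maximiser. Let $\mu$ be the law of $(x,f)$ at time $t$, reweighted by $I_\sigma M_{\sigma,g}$ and normalised. Put $m_u=\mu(x_u=1)$ and $\varphi_u=\mu(f_u=1)$.

For free $u$, the one-sided derivatives in $g_u$ give
$$m_u\le\rho(g_u)\ \text{ if }g_u>0,\qquad m_u\ge\rho(g_u+)-\lambda-\beta\mathbf 1_{\{0\le g_u<1\}}.\tag{2}$$
Hence $-\varepsilon\le g_u\le L$ and $m_u\ge c(L-g_u)-\lambda$.

Call $u$ *low* if $g_u\ge L_1$, and let $\ell_u$ be the number of low neighbours of $u$. A free vertex that is not low has $m_u\ge c$.

The errors in our estimates will be measured by
$$\omega_y=\sum_{\text{paid moves with }y\in J}e^{-\gamma|J|}\,\frac{U(\sigma')}{U(\sigma)} .$$
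A centre $o$ is *light* if $k_o\le1$. An outer vertex $u$ is *crowded* if $\sum_{v\in N(u)}(L-g_v)\ge2\zeta d_u$. An outer vertex that is not crowded has $\ell_u\ge0.99d_u$.

For a free inner vertex $u$, let $n_0$ be the number of its neighbours with $|g_v|\le\zeta$. Let $\Sigma$ be the sum of $\rho(g_v)$ over its other neighbours, and put
$$k^\pm=\max\{0,\ \Sigma+(\tfrac12\pm\alpha)n_0\pm2\beta d_u\}.$$
By the choice of $q$,
$$qk^+-k^-\le-(1-q)\Sigma+4\beta d_u,\qquad k^+-k^-\ge2\alpha n_0.\tag{3}$$

**Lemma 2**

*(a) If a centre $o$ is within distance 8 of a token, then $\mu(o\text{ is light})\le\omega_o$.*

*(b) Let $u$ be outer. If $u$ is crowded then $\omega_u\ge1$. Otherwise $\mu(k_u\ge\beta d_u)\le\omega_u$.*

*(c) If $u$ is free and inner, then $\mu(k_u\notin[k^-,k^+])\le\omega_u$.*

**Proof.** We use the following observation throughout. If $g'$ is admissible for $\sigma'$ and $I_{\sigma'}M_{\sigma',g'}\ge e^bI_\sigma M_{\sigma,g}$ on some event, then that event has $\mu$-probability at most $e^{-b}U(\sigma')/U(\sigma)$.

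(a) Delete a set $J$ of light centres and raise $g$ to $L$ on $N(J)$, which is then free. With $s=L-g_v$, the contribution of $v\in N(J)$ to $\log M$ increases by at least
$$cs^2-\beta\mathbf 1_{\{g_v<1\}}-\lambda(s-\zeta)-(L+1)x_v\ \ge\ \lambda\zeta-K\lambda^2-(L+1)x_v.$$
The neighbourhoods of centres are disjoint, so
$$M_{\sigma',g'}\ge e^{2\gamma|J|}M_{\sigma,g}.\tag{4}$$

Now suppose that $I_\sigma=1$ and $o$ is light. Let $J$ be the linked component of $o$ among the light centres. If $J$ is a whole cluster, put the new marker on a defector in its zone. Otherwise every remaining piece of the cluster contains a centre linked to $J$, and that centre is not light. In both cases $I_{\sigma'}=1$. Summing over the possible moves proves (a).

(b) Apply move (A) at $u$. The new indicator equals 1 whenever the old one does and $k_u\ge1$.

If $u$ is crowded, keep $g$. Then $M$ is multiplied by at least $e^{4\gamma}$. Some neighbour $v$ has $L-g_v\ge2\zeta$, so $m_v\ge c\zeta$. Thus $\omega_u\ge c\zeta e^{3\gamma}\ge1$.

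Otherwise decrease $g$ by $\zeta$ on $N(u)$. On the event $k_u\ge\beta d_u$, the increase in $\log M$ is at least
$$\zeta\sum_{v\in N(u)}\big(x_v-\rho(g_v-\zeta)-\beta\mathbf 1_{\{g_v<1\}}\big)\ge\zeta(\beta-K\zeta)d_u\ge\zeta^2d\ge\gamma .$$

(c) Apply move (C) at $u$, making $N(u)$ free. If $k_u>k^+$, decrease $g$ by $\zeta$ on $N(u)$. If $k_u<k^-$, increase it by $\zeta$ there. In either case $\log M$ increases by at least $\zeta(\beta-K\zeta-\lambda)d_u\ge\zeta^2d$. Finally, $2e^{-\zeta^2d}\le e^{-\gamma}$. □

Define a *bad event* $\mathcal B_u$ for every free vertex. For outer $u$, it is that $u$ is crowded or $k_u\ge\beta d_u$. For inner $u$, fix a centre $o(u)\in B_2(u)$; the event is that $o(u)$ is light or $k_u\notin[k^-,k^+]$. Lemma 2 gives
$$\sum_{u\in F}\mu(\mathcal B_u)\le\Delta^3\sum_y\omega_y.\tag{5}$$
Let $\mathcal L$ be the generator of $(x,f)$, and write $M=M_{\sigma,g}$.

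**Lemma 3** *We have*
$$\mathbf E_\mu\frac{\mathcal LM}{M}\le-0.95\sum_um_u\ell_u-\beta\sum_{u\text{ not low}}\bar g_u+K\Delta\sum_{u\in F}\mu(\mathcal B_u).$$

**Proof.** Put $a_u=e^{-g_u}$ and $r_u=r(g_u)$. If flags are ignored, the edge $uv$ contributes to $\mathcal LM/M$ the amount
$$x_v(1-x_u)(a_u-1)+x_u(1-x_v)(a_v-1)+x_ux_v\Big(\frac1{a_ua_v}-1\Big).$$
The last term separates, because
$$\frac1{a_ua_v}-1\le\frac{a_u^{-2}-1}2+\frac{a_v^{-2}-1}2=\frac{1-a_u}{r_u}+\frac{1-a_v}{r_v}.$$
Equality holds when $a_u=a_v$. This inequality is the reason why $c_*$ does not depend on the graph.

A ring at $uv$ multiplies the flag factor of $M$ by $e^{b_1-b_2}$, where
$$b_1=\beta(\bar g_uf_u+\bar g_vf_v),\qquad b_2=\beta\big(\bar g_u(1-x_u)x_v+\bar g_v(1-x_v)x_u\big).$$
The expected multiplier of the rest of $M$ lies in $[19/20,K]$. Also $e^{b_1-b_2}-1\le(e^{b_1}-1)-(1-e^{-b_2})$. So flags add at most $Kb_1-18b_2$ to the contribution of the edge. Therefore $\mathcal LM/M\le\sum_uY_u$, where
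$$Y_u=(1-a_u)k_u\Big(\frac{x_u}{r_u}-(1-x_u)\Big)-18\beta\bar g_uk_u(1-x_u)+K\beta\bar g_ud_uf_u .$$
Note that $|Y_u|\le K\Delta$, and that $Y_u=0$ when $g_u=0$.

Write $\preceq$ for an inequality that holds up to an added term $K\Delta\mu(\mathcal B_u)$. We claim that, for $g_u\ne0$,
$$\mathbf E_\mu Y_u\preceq\begin{cases}-0.96\,\mathbf E_\mu k_u+K\beta m_u\ell_u&\text{if $u$ is low},\\ \bar g_u(-\beta d_u+K\beta\ell_u)&\text{otherwise.}\end{cases}\tag{6}$$
Since $I_\sigma$ is increasing in $x$, Lemma 1 gives $\varphi_u\le Km_u$. We consider three cases.

*An outer vertex.* We may assume that $u$ is not crowded, so $\ell_u\ge0.99d_u$. Outside $\mathcal B_u$ we have $k_u\le\beta d_u$. If $u$ is low, this gives $\mathbf E_\mu Y_u\preceq-0.99\,\mathbf E_\mu k_u+K\beta m_ud_u$. Otherwise it gives $\mathbf E_\mu Y_u\preceq K\beta\bar g_ud_u$. Both imply (6).

*A low inner vertex.* By (2), $m_u(1+1/r_u)\le0.01$. By (3), $k^+\le k^-/q+5\beta d_u$. Also $k^-\preceq\mathbf E_\mu k_u$. Hence
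$$\mathbf E_\mu Y_u\preceq-0.99\,\mathbf E_\mu k_u+m_u(1+1/r_u)k^++K\beta m_ud_u\preceq-0.97\,\mathbf E_\mu k_u+K\beta m_ud_u .$$
The definition of $k^-$ gives $c(d_u-\ell_u)\le k^-+2\beta d_u$. So $d_u\le K(\ell_u+k^-)$, and (6) follows.

*An inner vertex that is not low.* This is the case that needs flags. Put
$$(P,Q)=\begin{cases}(1-m_u,\ m_u/r_u)&g_u>0,\\(m_u/r_u,\ 1-m_u)&g_u<0.\end{cases}$$
By (1) and (2), we have $0.4\le P\le1$, $Q\le qP+2\lambda$ and $Q\le1-m_u$. Put $b=|1-a_u|/\bar g_u$, which lies in $[0.6,1.1]$.

Replace $k_u$ by the nearest point $\hat k$ of $[k^-,k^+]$. When $g_u>0$, the mean of the first term of $Y_u$ becomes
$$\bar g_ub\Big(Qk^+-Pk^--\mathbf E_\mu\big[x_u(k^+-\hat k)/r_u+(1-x_u)(\hat k-k^-)\big]\Big).$$
When $g_u<0$, the same holds with $x_u/r_u$ and $1-x_u$ interchanged.

Condition on everything except $x_u$. If $N(o(u))\setminus\{u\}$ contains a defector, then $I_\sigma$ does not depend on $x_u$. If also $f_u=1$, Lemma 1 shows that each value of $x_u$ has conditional probability at least $c$. By (3), the expectation in the last display is therefore at least $cn_0(\varphi_u-\mu(\mathcal B_u))$. It follows that
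$$\mathbf E_\mu Y_u/\bar g_u\preceq Q(bk^+-18\beta k^-)-bPk^--cn_0\varphi_u+K\beta d_u\varphi_u .$$

The last two terms sum to at most $K\beta(d_u-n_0)$. The coefficient of $Q$ is nonnegative, so we may replace $Q$ by $qP+2\lambda$. Using (3), $q\ge0.96$ and $k^-\ge0.49n_0-2\beta d_u$, we bound the right side by
$$P(-c\Sigma+4.5\beta d_u-8.4\beta n_0)+K\beta(d_u-n_0)+K\lambda d_u$$
$$\le-c\Sigma-1.5\beta n_0+K\beta(d_u-n_0)+K\lambda d_u.$$
A neighbour that is neither low nor counted by $n_0$ contributes at least $\rho(L_1)$ to $\Sigma$. As $\beta$ and $\lambda/\beta$ are small, this proves (6).

Now sum (6) over $u$. We have $\sum_{u\text{ low}}\mathbf E_\mu k_u=\sum_vm_v\ell_v$, and $\bar g_u\le Km_u$ when $u$ is not low. The lemma follows. □

Put
$$D=0.1\sum_um_u\ell_u+\beta\sum_{u\text{ not low}}\bar g_u .$$
The next lemma shows that each token contributes to this drift unless a move accounts for it. A single boundary edge suffices, so no expansion is needed. Let $h(\sigma)$ be the number of tokens.

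**Lemma 4** *We have*
$$\kappa h(\sigma)\le D+\sum_y\omega_y+\sum_{\text{moves (D)}}\frac{U(\sigma')}{U(\sigma)}.$$

**Proof.** Suppose that a ball $B\subseteq F$ of positive radius contains a low vertex and a vertex $w$ with $m_w\ge1/\Delta$. Then
$$\sum_{v\in B}m_v\ell_v\ge1/\Delta.\tag{7}$$
Indeed, if every vertex of $B$ is low then $w$ has a low neighbour. Otherwise some $v\in B$ is not low and has a low neighbour, and $m_v\ge c$.

Also, if a centre $o$ within distance 8 of a token has $\omega_o<1/2$, then $\mathbf E_\mu k_o\ge1$ by Lemma 2(a). So $N(o)$ contains a vertex $w$ with $m_w\ge1/\Delta$.

We show that each token $y$ satisfies one of the following.

1. The vertices of $B_6(y)$ contribute at least $0.1/\Delta$ to $D$.
2. Some $v\in B_6(y)$ has $\omega_v\ge1/2$.
3. We have $y\in W$, and deleting it gives $U(\sigma')\ge e^{-3}U(\sigma)$.

This suffices, since balls of radius 6 have at most $\Delta^7$ vertices. Assume that alternative 2 fails.

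Let $y$ be a rim vertex, with outer neighbour $u$ and a centre $o$ at distance 2. Then $u$ is not crowded, so it has a low neighbour. The free ball $B_4(u)$ also contains $N(o)$. By (7), alternative 1 holds.

Let $y$ be an open site. If no centre is within distance 4 of $y$, then $B_2(y)\subseteq O$. Deleting $y$ then leaves $F$ unchanged, and alternative 3 holds.

Otherwise the free ball $B_6(y)$ contains $N(o)$ for some centre $o\in B_4(y)$. If the ball has a low vertex, (7) gives alternative 1. If it has none and $\sum_{B_6(y)}\bar g_v\ge1$, it contributes at least $\beta$ to $D$. In the remaining case $\sum_{B_6(y)}|g_v|<1$. Setting $g$ to zero on the ball changes $\log M$ by at most 3, which gives alternative 3. □

**Lemma 5** *For every skeleton and almost every $t$,*
$$\frac{d}{dt}U_t(\sigma)\le-\Big(\kappa h(\sigma)+0.8\sum_{z\in R}d_z\Big)U_t(\sigma)+\sum_{\sigma\to\sigma'}\operatorname{weight}(\sigma\to\sigma')\,U_t(\sigma').$$

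**Proof.** The function $U_t(\sigma)$ is Lipschitz in $t$. Where it is differentiable, its derivative is $\mathbf E\,\mathcal L(I_\sigma M)$ for any maximiser $g$. This is at most $U(\sigma)\,\mathbf E_\mu[\mathcal LM/M]$ plus the contribution of transitions that turn $I_\sigma$ from 0 to 1. If $U(\sigma)=0$, take $g=0$; only the latter contribution is then present.

A marker $z$ has $m_z=1$ and $\ell_z\ge0.99d_z-\Delta\mu(\mathcal B_z)$. Lemmas 3 and 4, with (5), therefore give
$$\mathbf E_\mu\frac{\mathcal LM}M\le-\kappa h(\sigma)-0.8\sum_{z\in R}d_z+\sum_{\text{moves (D)}}\frac{U(\sigma')}{U(\sigma)}+\Delta^5\sum_y\omega_y .$$
The last term uses at most half the weight of each paid move.

A transition that turns on $I_\sigma$ makes a single vertex $y$ defect, through a play with a defecting neighbour $w$. It has rate 1. There are two possibilities.

Suppose $y$ is a marker. Let $\sigma'$ result from moving it to $w$, and let $g'$ result from setting $g_y=L$. Before the transition $I_{\sigma'}=1$. The ratio of $M_{\sigma,g}$ after the transition to $M_{\sigma',g'}$ before it is at most
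$$\exp\big(S(g_y)-g_y-S(L)+2\beta\big)\le e^{-c_*+2\varepsilon+2\beta}<0.7 .$$
This is covered by move (E).

Otherwise $y$ lies in the zone of a cluster $J$, and that zone had no defector. Then $w$ is outer, $y$ is a rim vertex and every centre of $J$ is light. Apply move (B), putting the marker on $w$. By (4), these transitions contribute at most $K\Delta e^{-2\gamma|J|}U(\sigma')$ for each pair $(J,w)$. This is covered by the other half of the weight. □

### 3.2 Bounding the absorption time

Let $\sigma_z=(\emptyset,\{z\},\emptyset)$. Lemma 5 is a finite system of linear differential inequalities with nonnegative off-diagonal coefficients. Iterating its integral form gives
$$U_t(\sigma_z)\le Z_t\max_\sigma U_0(\sigma),\tag{8}$$
where $Z_t$ is the total weight of all *histories*. A history is a sequence of moves from $\sigma_z$, at times $0<s_1<s_2<\dots<t$, and these times are integrated over. Its weight is the product of the weights of its moves, multiplied by
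$$\exp\Big(-\int_0^t\Big(\kappa h(\sigma_s)+0.8\sum_{v\in R_s}d_v\Big)ds\Big).$$

We need a bound on $Z_t$ that does not grow with $t$. The point is that a history has no isolated part that could be placed at an arbitrary time.

Call every move an *event*, except the step of a marker onto an unmarked outer vertex. Add an *initial event* at time 0 with site $\{z\}$. The *region* of an event $e$ with site $J$ is the connected set $Q_e=B_{10}(J)$. At any time, a token is *owned* by the latest event whose region contains it. A marker is owned by the event that created it. When markers merge, we regard their lives as ending and a new one as beginning.

Form a multigraph $\Gamma$ on the events and one extra vertex $*$. Join each event $e$ to the owners of the tokens lying in $Q_e$ just before $e$, and to the owners of the markers whose lives it ends. Join $*$ to the owners of all tokens and markers present at time $t$. Thus each edge represents either a stationary token during a time interval or the life of a marker.

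**Lemma 6** *Every event is connected in $\Gamma$ to $*$ or to the initial event.*

**Proof.** Build $\Gamma$ in time order, omitting $*$. We prove by induction that:

(i) the owners of the tokens in any one zone lie in one component;

(ii) if $O\ne\emptyset$, every component owns a marker or a rim vertex, while if $O=\emptyset$ there is only one component.

Both hold initially. Consider a new event $e$.

Every old zone meeting $Q_e$ has a token in $Q_e$. If the zone does not contain $Q_e$, connectedness of $Q_e$ provides a rim vertex. If it does contain $Q_e$, then $e$ has type (B), (C) or (D), and these moves require a nearby token. By (i), all tokens of all these zones now belong to the component of $e$.

Next take a new zone meeting $Q_e$. Its tokens inside $Q_e$ are owned by $e$. Any other token of this zone lies in an old zone meeting $Q_e$, since vertices change between inner and outer only in $B_2(J)$. So all its tokens belong to the component of $e$. Zones missing $Q_e$ are unchanged. This proves (i).

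For (ii), a component not joined to $e$ keeps its marker or rim vertex. There can be no such component if $O$ is empty before or after $e$. It remains to consider the component of $e$ when $O\neq\emptyset$ afterwards.

After a move (C) or (D), it contains an older component and so owns a marker or rim vertex. After any other event, either $e$ owns a marker or $Q_e$ contains an inner vertex. In the latter case the zone of that vertex has a rim vertex, because $G$ is connected. We have just seen that this token belongs to the component of $e$. This proves (ii).

The lemma follows from (ii) at time $t$. □

**Lemma 7** *For all $t\ge0$ we have $\sum_zU_t(\sigma_z)\le e^{4\varepsilon n}$.*

**Proof.** Suppose a history has $p$ paid events. It has at most $p$ events of type (D). It has at most $p+1$ events of type (E), since each reduces the number of markers. Hence the product of the weights of its events is at most
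$$\delta^{-2/3}\prod_e\delta^{|J_e|/3},$$
where the product includes the initial event.

Each event begins at most one marker life, which ends later. So the marker edges of $\Gamma$ form a forest. Extend it to a spanning forest. If the initial event and $*$ lie in the same tree, cut the edge at $*$ on the path between them. If that edge is a marker life, leave it hanging from the event that began it.

By Lemma 6 we obtain two trees, rooted at the initial event and at $*$. Label them with the moves, times and marker paths. The labelled trees determine the history. We sum over such trees, ignoring whether they are consistent with each other.

A token edge of duration $s$ carries a factor $e^{-\kappa s}$, whose integral over both time directions is $2/\kappa$. Marker paths with one prescribed end have total weight at most
$$\sum_{j\ge0}0.7^j\sum_{v_1,\dots,v_j}\ \prod_{i=0}^j\frac1{0.8\,d_{v_i}}\le10,$$
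where $v_0,\dots,v_j$ is a walk from that end. This holds in either time direction. A hanging path has a prescribed start and duration. Such paths have total weight at most 1, since $0.7<0.8$.

There are $\Delta^{O(i)}$ descriptions of an event with $|J|=i$ whose region contains a given vertex. The implied constants here are absolute. We claim that the total weight of the descendants of an event with $|J|=j$ is at most $2e^j$. By induction on depth, it is at most
$$2\exp\Big(j\,\Delta^{O(1)}\sum_{i\ge1}\big(\Delta^{O(1)}\delta^{1/3}\big)^i\,2e^i\Big)\le2e^j .$$
The exponential sums over unordered sets of children, and the factor 2 allows for a hanging path.

The same calculation at $*$, with $n$ in place of $j$ and no hanging path, gives at most $e^{\varepsilon n}$. Thus $Z_t\le2e\,\delta^{-2/3}e^{\varepsilon n}$.

At time 0 there are no flags. For $g>0$ we have $r(g)\le e^{-g}$, so $S(g)+\log((1+e^{-g})/2)\le0$. For $-\varepsilon\le g\le0$ we have $S(g)-gx_u\le\varepsilon$. Since $\lambda(L+1)\le\varepsilon$, the assumed initial distribution gives $U_0(\sigma)\le e^{2\varepsilon n}$.

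Finally, $2en\delta^{-2/3}\le e^{\varepsilon n}$ because $n>d$ is large. The lemma follows from (8). □

**Proof of Theorem 1.** Every vertex is free in $\sigma_z$. Taking a constant vector $g\ge0$ in Lemma 7, we obtain
$$\mathbf P\big[0<|X_t|\le s\big]\le\exp\big(gs-(S(g)-5\varepsilon)n\big)\qquad\text{for all }t.\tag{9}$$
Absorption occurs only from a state with two defectors, and then at rate at most 1. With $g=L$ and $s=2$, (9) gives
$$\mathbf P[\tau\le t]\le(1+t)e^{-(c_*-7\varepsilon)n}.\tag{10}$$
Given $T$, the time $\tau$ has mean $T/|E|$. By Markov's inequality, $\mathbf P[T\le t]\le2\,\mathbf P[\tau\le2t]$. Replacing $\varepsilon$ by $\varepsilon/20$ completes the proof. □

## 4 A matching bound on nearly regular graphs

In this section we prove Theorem 2. We assume $\Delta\le2d$ and slow time down so that each edge plays at rate $1/d$. We first reduce the number of defectors to a small fraction of $n$, and then remove the rest.

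**Lemma 8** *Let $\varepsilon,\nu>0$. If $d$ is large enough and $\Delta/d$ is close enough to 1, the following holds from every state. At some time bounded in terms of $\varepsilon$ and $\nu$, there are at most $2\nu n$ defectors with probability at least $e^{-(c_*+\varepsilon/2)n}$.*

**Proof.** Consider a controlled process with a deterministic parameter $a=a(s)\in[a_0,1]$, where $a_0>0$. Edges with one defector play at rate $a/d$, and edges with two play at rate $a^{-2}/d$.

On any bounded time interval, $\operatorname{Cov}(x_u,x_v)=O(1/d)$ for $u\ne v$. To see this, construct the process from clocks of rate $a_0^{-2}/d$ and explore backwards the vertices on which $x_u(s)$ and $x_v(s)$ depend. The explorations can be coupled with independent ones until the latter meet. Counting time-ordered paths bounds the probability of meeting by
$$\big(\exp(2sa_0^{-2}\mathsf A/d)\big)_{uv}=O(1/d),$$
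where $\mathsf A$ is the adjacency matrix. By Gronwall's inequality, the means therefore agree within $O(1/d)$ with the solution of
$$p_u'=\Big(\frac1d\sum_{v\in N(u)}p_v\Big)\big(a(1-p_u)-a^{-2}p_u\big).\tag{11}$$

We first design a control for the scalar equation $p'=p(a(1-p)-a^{-2}p)$ with $p(0)=1/2$. Put $\psi(a)=a\log a-a+1$. The *cost* of a control is the time integral of
$$p(1-p)\psi(a)+\tfrac12p^2\psi(a^{-2})=p'\log a-\big[p(1-p)(a-1)+\tfrac12p^2(a^{-2}-1)\big].$$
Use a constant $a$ just below 1 for one unit of time. This takes $p$ below $1/2$ at cost at most $\varepsilon/4$.

Afterwards choose $a=e^{-g}$ with $r(g)=p/(1-p)$. The bracket then vanishes, and $p'=p(1-p)(a-2/(1+a))<0$. So $p$ falls to $\nu$ or below in finite time, with $a$ bounded away from zero. The further cost is at most $\int_0^{1/2}g\,dp=c_*$.

Before applying this control on $G$, run the uncontrolled process. When $a=1$, each coordinate of (11) moves monotonically towards $1/2$. So for any $s_*$ there is a time $s_0\le s_*$ at which
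$$\frac1d\sum_{uv\in E}\big(p_v|1-2p_u|+p_u|1-2p_v|\big)\le n/s_* .$$
The summand vanishes only at $(0,0)$ and $(1/2,1/2)$. Let $H=\{u:p_u(s_0)>1/4\}$. As $s_*\to\infty$, compactness shows that $p(s_0)$ is within $o(n)$ of $\frac12\mathbf 1_H$ in $\ell^1$, and that $o(nd)$ edges leave $H$.

Apply the control from time $s_0$. In what follows we take $s_*$ large, and then $d$ large and $\Delta/d$ close to 1. The scalar solution multiplied by $\mathbf 1_H$ solves (11) up to an $\ell^1$ error $o(n)$. The right side of (11) is Lipschitz in $\ell^1$, uniformly in $G$. So the means stay within $o(n)$ of this vector.

Let $\mathbf Q$ be the law of the controlled path. By the covariance bound and Chebyshev's inequality, the event $\mathcal E$ of ending with at most $2\nu n$ defectors has $\mathbf Q(\mathcal E)=1-o(1)$.

The relative entropy $\mathcal H$ of $\mathbf Q$ with respect to the original law accrues at rate $\psi(a)/d$ for each edge with one defector, and $\psi(a^{-2})/d$ for each edge with two. Thus $\mathcal H\le(c_*+\varepsilon/4+o(1))n$. The entropy inequality
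$$\log\mathbf P(\mathcal E)\ge-(\mathcal H+\log2)/\mathbf Q(\mathcal E)$$
finishes the proof. □

**Lemma 9** *From a state with $s\ge1$ defectors, the probability that at most $0.99s$ remain after one unit of time is at least $(s/500n)^s$.*

**Proof.** A *unit* is either an edge joining two defectors or a triple $(z,v,z')$, where $v$ is a cooperator and $z,z'$ are defecting neighbours of $v$, possibly equal. Playing the edge, or playing $zv$ and then $vz'$, reduces the number of defectors. Give edges weight $1/d$ and triples weight $1/(2d^2)$.

Choose $j=\lceil s/100\rceil$ vertex-disjoint units in turn. Before each choice at most $0.03s$ vertices have been used. So at least $0.9sd$ edge-ends lead from unused defectors to unused vertices. Either $0.2sd$ edges join unused defectors, or $0.5sd$ edges join them to unused cooperators. In the second case Cauchy–Schwarz gives at least $(0.5sd)^2/n$ triples. In both cases the available weight is at least $s^2/(8n)$.

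For a set of $j$ disjoint units, require the prescribed plays and no others on edges touching the units or the original defectors. This has probability at least $e^{-4s}$ times the product of the weights. Different sets give disjoint events. The total probability is at least
$$e^{-4s}\,(s^2/8n)^j/j!\ \ge\ (s/500n)^s.\qquad\square$$

**Proof of Theorem 2.** Starting with at most $2\nu n$ defectors, apply Lemma 9 repeatedly. Absorption occurs within $n$ units of time with probability at least $\exp(-O(\nu\log(1/\nu))n)$. Take $\nu$ small and combine this with Lemma 8. From every state, absorption then occurs in time $O(n)$ with probability at least $e^{-(c_*+3\varepsilon/4)n}$.

The number of attempts needed is dominated by a geometric variable, and steps occur at total rate $|E|/d\le n$. Hence $\mathbf E\,T\le O(n^2)e^{(c_*+3\varepsilon/4)n}\le e^{(c_*+\varepsilon)n}$. □

## 5 Other topics

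Rare mistakes are a standard means of selecting equilibria [5], and their effect on this process was raised in [1]. Let each edge play at rate 1, and let each agent also switch action at rate $\eta>0$. Write $\pi_\eta$ for the expected fraction of defectors in the stationary distribution.

**Theorem 3** *For every $\varepsilon\in(0,1/5)$, the following holds on all connected regular graphs of sufficiently large degree. If $\eta\ge e^{-(c_*-\varepsilon)n}$ then $1/2-\varepsilon\le\pi_\eta\le1/2$. If $\eta\le e^{-(c_*+\varepsilon)n}$ then $\pi_\eta\le\varepsilon$.*

**Proof.** A play is a symmetric linear map over $\mathbb F_2$. Reversing time, the set of vertices whose values $s$ time units ago sum to the present value at $u$ evolves as the noiseless process $\xi^u_s$ started from the single defector $u$. This is cancellative duality [4]. The stationary value at $u$ is the parity of the mistakes met by $\xi^u$, so
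$$\pi_\eta=\frac1{2n}\sum_u\Big(1-\mathbf E\exp\Big(-2\eta\int_0^\infty|\xi^u_s|\,ds\Big)\Big).$$
This is at most $1/2$, and at most $\eta n\max_x\mathbf E_x\tau$. Theorem 2 gives the second assertion.

For the first, start the noiseless process $X$ from the uniform distribution. The same duality gives $\mathbf P[\xi^u_t\ne0]=2\,\mathbf P[X_t(u)=1]$. Therefore
$$\pi_\eta\ge(1-e^{-2\eta t})\,\mathbf E|X_t|/n.$$
Take $t=e^{(c_*-\varepsilon/2)n}$, and apply Section 3 with parameter $\varepsilon'=\varepsilon^2/200$. For $0\le g\le1$ we have $S(g)\ge g(1/2-\alpha)-g^2/4$. With $g=4\sqrt{\varepsilon'}$, (9) and (10) show that $|X_t|\ge(1/2-g)n$ except with exponentially small probability. As $\eta t\ge e^{\varepsilon n/2}$, the assertion follows. □

Several questions remain. We do not know whether the condition $d\ge A\log\Delta$ in Theorem 1 can be weakened to $d\ge A$. Our constants are large, so the square grid and general cubic graphs are out of reach. Finally, it would be interesting to determine the exact exponent when the degrees are far from equal.

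## References

[1] M. Dyer, L. A. Goldberg, C. Greenhill, G. Istrate and M. Jerrum, *Convergence of the Iterated Prisoner's Dilemma game*, Combinatorics, Probability and Computing 11 (2002), pp. 135–147.

[2] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1984.

[3] S. Friedli and Y. Velenik, *Statistical Mechanics of Lattice Systems*, Cambridge University Press, 2017.

[4] D. Griffeath, *Additive and Cancellative Interacting Particle Systems*, Lecture Notes in Mathematics 724, Springer, 1979.

[5] M. Kandori, G. J. Mailath and R. Rob, *Learning, mutation, and long run equilibria in games*, Econometrica 61 (1993), pp. 29–56.

[6] J. E. Kittock, *Emergent conventions and the structure of multi-agent systems*, in *1993 Lectures in Complex Systems*, Addison-Wesley, 1995.

[7] E. Mossel and S. Roch, *Slow emergence of cooperation for win-stay lose-shift on trees*, Machine Learning 67 (2007), pp. 7–22.

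[8] T. Mountford, J.-C. Mourrat, D. Valesin and Q. Yao, *Exponential extinction time of the contact process on finite graphs*, Stochastic Processes and their Applications 126 (2016), pp. 1974–2013.

[9] B. Schapira and D. Valesin, *Extinction time for the contact process on general graphs*, Probability Theory and Related Fields 169 (2017), pp. 871–899.

[10] Y. Shoham and M. Tennenholtz, *On the emergence of social conventions: modeling, analysis, and simulations*, Artificial Intelligence 94 (1997), pp. 139–166.
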